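# An Entrywise Proof of Identifiability for Multi-Task Linear Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2024) showed that, under a rank condition on the tasks, their multi-task linear causal model determines its latent factors up to permutations and scaling. This work proves that theorem in a few lines and without auxiliary results. We equate the covariances of two models, move one matrix factor across the equality, and compare entries. The argument uses the rank condition only to exclude two proportional rows. As a result, it also yields the exact condition for identifiability of the model, and shows that the causal and spurious factors of every task are recovered.

## 1 Introduction

A representation shared by sufficiently many regression tasks is determined up to an invertible linear map. To remove this ambiguity, Chen et al. (2024) introduce the multi-task linear causal model (MTLCM), in which each latent factor is a cause of the target in some tasks and an effect of it in others. Their main result, Theorem 3.8, states that enough variation across tasks leaves only permutations and scaling undetermined.

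Their proof follows a route developed for non-linear independent component analysis (ICA). Shorter routes exist when the mixing is linear and the factors are conditionally Gaussian. The shortest we know is that of Wu (2026), which combines several environments linearly in order to isolate one factor at a time. In this work, we show that the tasks need not be combined at all. Once the covariance equation is written as

$$\boldsymbol\Lambda_t\,\mathbf P^{-\mathrm T}=\mathbf P\,\boldsymbol\Lambda_t^*,$$

where $\mathbf P$ maps the true factors to the learned ones, each entry already involves just one learned variance and one true variance.

### 1.1 Contributions

1. We prove the theorem of Chen et al. (2024) at full strength from a single entrywise identity. The proof needs no differentiation, whitening, eigenvectors or spanning argument.
2. We deduce from that identity that the scaling is only a sign, and that the learned causal indicators equal the true ones after permutation. Chen et al. observed the latter experimentally.
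3. We show that the weaker hypothesis which the proof actually uses is also necessary for the MTLCM.

### 1.2 Organization of the Paper

Section 2 describes earlier proofs. Section 3 sets up the model and states the results, and Section 4 concludes. The complete proof of the main theorem is Appendix A. Appendices B and C prove the two corollaries and are not needed for the theorem.

## 2 Related Work

We group earlier work by the way it passes from equal distributions to a permutation and scaling matrix.

### 2.1 Conditional Prior Models

Chen et al. (2024) adapt the argument of Khemakhem et al. (2020), from whom the rank condition also comes. They remove the noise by Fourier transform, relate the sufficient statistics of the two models by a $2d\times2d$ matrix, and prove that this matrix is invertible. They then differentiate twice, invoke a rank lemma of Khemakhem et al., determine the block structure of the matrix, and eliminate an offset.

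### 2.2 Second-Order Source Separation

It is classical that linearly mixed sources can be separated when no two have proportional variances across time segments (Matsuoka et al., 1995; Pham & Cardoso, 2001). This is a uniqueness property of joint diagonalization (Belouchrani et al., 1997; Afsari, 2008), and the criterion is due to that literature. The usual proof whitens one covariance, which makes the unknown matrix orthogonal, and then establishes uniqueness of a common eigenbasis.

Our comparison of entries is borrowed from the textbook proof that a matrix commuting with a diagonal matrix with distinct entries is diagonal. We use the fact that the comparison still works with *different* matrices on the two sides, which makes whitening unnecessary. We have not found this argument applied to the present theorem, although so short a calculation may well have appeared in work on source separation.

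### 2.3 Gaussian Priors with Diagonal Covariances

Kivva et al. (2022, Appendix E) resolve the linear ambiguity using matrix square roots and a singular value decomposition. They require two environments whose $d$ variance ratios are distinct. With binary causal indicators, these ratios take at most three values, so that hypothesis fails for $d\ge4$.

The closest work is Wu (2026, Propositions 25 and 30). It treats Gaussian mixtures, but its linear algebra applies here. From the rank condition it extracts $d+1$ affinely independent diagonal precision matrices. It expands an arbitrary diagonal matrix in their differences, and deduces that a certain congruence preserves all diagonal matrices. It then applies this to each $\mathbf e_i\mathbf e_i^{\mathrm T}$ and examines the resulting rank-one matrix.

That proof is already short. Ours replaces the extraction, the expansion and the rank-one step by reading off one entry. The difference also affects what is proved: the expansion needs at least $d+1$ tasks, whereas the entrywise argument works whenever the model is identifiable (Corollary 3.5).

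## 3 Identifiability of the Multi-Task Linear Causal Model

### 3.1 Problem Formulation

We use the model of Chen et al. (2024). There are tasks $t\in\{1,\dots,N_t\}$, a target $y\in\mathbb R$, latent factors $\mathbf z\in\mathbb R^d$ and a representation $\mathbf h\in\mathbb R^d$. The noise levels $\sigma_s>0$ and $\sigma_o\ge0$ are fixed constants.

A parameter set $\boldsymbol\psi$ consists of an invertible matrix $\mathbf A\in\mathbb R^{d\times d}$ and, for each task, causal indicators $\mathbf c_t\in\{0,1\}^d$ and spurious coefficients $\boldsymbol\gamma_t\in\mathbb R^d$. Given $(y,t)$, the factors have law $\mathcal N(\mathbf a_t,\boldsymbol\Lambda_t)$, where

$$\mathbf a_t=y\,\boldsymbol\gamma_t\circ(1-\mathbf c_t),\qquad \boldsymbol\Lambda_t=\operatorname{diag}\big(\sigma_s^2(1-\mathbf c_t)+\mathbf c_t\big),\tag{1}$$

and $\circ$ is the entrywise product. The representation is $\mathbf A\mathbf z$ plus independent $\mathcal N(\mathbf 0,\sigma_o^2\mathbf I)$ noise. Its marginal likelihood is therefore

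$$p_{\boldsymbol\psi}(\mathbf h\mid y,t)=\mathcal N\big(\mathbf h\mid \mathbf A\mathbf a_t,\ \mathbf A\boldsymbol\Lambda_t\mathbf A^{\mathrm T}+\sigma_o^2\mathbf I\big).\tag{2}$$

We write $\lambda_i(t)>0$ for the $i$th diagonal entry of $\boldsymbol\Lambda_t$, and call the function $\lambda_i$ the *variance profile* of factor $i$. Stars mark ground-truth quantities.

### 3.2 Identifiability Theory

A *permutation and scaling matrix* has exactly one nonzero entry in each row and each column. Such matrices are closed under products, inverses and transposes.

**Definition 3.1 (Strictly strong identifiability).** A parameter set $\boldsymbol\psi$ is *strictly strongly identifiable* if $(\mathbf A')^{-1}\mathbf A$ is a permutation and scaling matrix for every $\boldsymbol\psi'$ with the same marginal likelihood (2).

Variation across tasks is measured through the vectors

$$\boldsymbol\eta(\mathbf u)=\begin{bmatrix}\boldsymbol\Lambda_t^{-1}\mathbf a_t\\ -\tfrac12\operatorname{diag}(\boldsymbol\Lambda_t^{\,r})\end{bmatrix}\in\mathbb R^{2d},\qquad \mathbf u=[y,t],\tag{3}$$

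for a fixed exponent $r\in\{1,-1\}$. The formula printed in Chen et al. has $r=1$, while the natural parameters of a Gaussian have $r=-1$. We treat both at once.

**Theorem 3.2 (Chen et al., 2024, Theorem 3.8).** *Let $\boldsymbol\psi$ and $\boldsymbol\psi_*$ be learned and ground-truth parameter sets with*

$$p_{\boldsymbol\psi}(\mathbf h\mid y,t)=p_{\boldsymbol\psi_*}(\mathbf h\mid y,t)\qquad\text{for all }\mathbf h,y,t.$$

*Suppose that, for at least one of the two, some points $\mathbf u_l=[y_l,t_l]$, $l=0,\dots,2d$, give an invertible matrix*

$$\mathbf L=\big[\boldsymbol\eta(\mathbf u_1)-\boldsymbol\eta(\mathbf u_0),\ \dots,\ \boldsymbol\eta(\mathbf u_{2d})-\boldsymbol\eta(\mathbf u_0)\big].$$

*Then $\mathbf P:=\mathbf A^{-1}\mathbf A_*$ is a permutation and scaling matrix, and $\mathbf A^{-1}\mathbf h=\mathbf P\mathbf A_*^{-1}\mathbf h$ for all $\mathbf h$.*

The model that does not supply $\mathbf L$ may be any model with the same likelihood. Hence all these models are strictly strongly identifiable.

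**Remark 3.3.** Appendix A contains the proof. Its idea is that a nonzero entry $(i,j)$ of $\mathbf P^{-\mathrm T}$ forces $\lambda_i$ to be a multiple of $\lambda_j^*$. Two such entries in one column would make two rows of $\mathbf L$ proportional.

The same identity recovers the causal structure of each task.

**Corollary 3.4.** *Under the hypotheses of Theorem 3.2, if $P_{ij}\neq0$, then $P_{ij}=\pm1$ and $c_{t,i}=c^*_{t,j}$ for all $t$. Moreover, $\boldsymbol\gamma_t\circ(1-\mathbf c_t)=\mathbf P\big(\boldsymbol\gamma_t^*\circ(1-\mathbf c_t^*)\big)$ for all $t$.*

The proof of Theorem 3.2 never uses the means in (2). The next result shows that nothing is lost by this: the classical criterion of Section 2.2 is exact for the MTLCM.

**Corollary 3.5.** *A parameter set is strictly strongly identifiable if and only if no two of its variance profiles are proportional.*

**Remark 3.6.** The last $d$ rows of $\mathbf L$ have at most $N_t-1$ distinct nonzero columns, so the rank condition requires $N_t\ge d+1$. In contrast, when $\sigma_s\ne1$, the only proportional pair among the $2^{N_t}$ possible profiles is the pair of constant ones (Appendix B). Identifiable models therefore exist exactly when $N_t\ge\log_2(d+1)$. For identification from few environments in an interventional setting, see Lee et al. (2026).

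### 3.3 Discussion of Model Assumptions

Regarding estimation, Chen et al. also assume that the likelihood objective has a unique maximizer and that training converges under regularity conditions. We keep only the equality of likelihoods stated in their theorem, so Theorem 3.2 implies their statement.

Regarding the prior, Appendix A uses only that the matrices $\boldsymbol\Lambda_t$ and $\boldsymbol\Lambda_t^*$ are diagonal with positive diagonal entries. Theorem 3.2 thus also covers the relaxed indicators $\mathbf c_t\in[0,1]^d$ used in training. The corollaries are stated for binary indicators.

Regarding the representation, Chen et al. obtain $\mathbf h$ from a first-stage regression network, whose guarantee needs $d$ linearly independent task heads. We do not use that guarantee. The task count in Remark 3.6 concerns the MTLCM stage alone.

## 4 Conclusion

We have derived the identifiability of the MTLCM from one entrywise form of the covariance equation. This form shows that the only obstruction is a pair of factors whose variances stay proportional across tasks. Under the original rank condition, it also determines the factors up to order and sign, together with their causal or spurious role in every task.

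## References

B. Afsari. Sensitivity analysis for the problem of matrix joint diagonalization. *SIAM Journal on Matrix Analysis and Applications*, 30(3), 2008.

A. Belouchrani, K. Abed-Meraim, J.-F. Cardoso, and E. Moulines. A blind source separation technique using second-order statistics. *IEEE Transactions on Signal Processing*, 45(2), 1997.

W. Chen, J. Horwood, J. Heo, and J. M. Hernández-Lobato. Leveraging task structures for improved identifiability in neural network representations. *Transactions on Machine Learning Research*, 2024. arXiv:2306.14861.

I. Khemakhem, D. P. Kingma, R. P. Monti, and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.

B. Kivva, G. Rajendran, P. Ravikumar, and B. Aragam. Identifiability of deep generative models without auxiliary information. *NeurIPS*, 2022. arXiv:2206.10044.

I. Lee, T. Jin, and B. Aragam. Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796, 2026.

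K. Matsuoka, M. Ohya, and M. Kawamoto. A neural net for blind separation of nonstationary signals. *Neural Networks*, 8(3), 1995.

D.-T. Pham and J.-F. Cardoso. Blind separation of instantaneous mixtures of nonstationary sources. *IEEE Transactions on Signal Processing*, 49(9), 2001.

P. Wu. Beyond ICA: Identifiability by symmetry breaking. arXiv:2607.23182, 2026.

## Appendix A: Proof of Theorem 3.2

*Proof.* Exchanging the models replaces $\mathbf P$ by $\mathbf P^{-1}$, so we may assume that $\mathbf L$ is formed from $\boldsymbol\psi$. Put $\mathbf Q:=\mathbf P^{-\mathrm T}=\mathbf A^{\mathrm T}\mathbf A_*^{-\mathrm T}$.

Equal distributions have equal covariances, so (2) gives $\mathbf A\boldsymbol\Lambda_t\mathbf A^{\mathrm T}=\mathbf A_*\boldsymbol\Lambda_t^*\mathbf A_*^{\mathrm T}$. Multiplying by $\mathbf A^{-1}$ on the left and $\mathbf A_*^{-\mathrm T}$ on the right yields $\boldsymbol\Lambda_t\mathbf Q=\mathbf P\boldsymbol\Lambda_t^*$, that is,

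$$Q_{ij}\,\lambda_i(t)=P_{ij}\,\lambda_j^*(t)\qquad\text{for all }i,j,t.\tag{4}$$

Suppose that column $j$ of $\mathbf Q$ has nonzero entries in two rows $i\ne i'$. By (4), both $\lambda_i$ and $\lambda_{i'}$ are multiples of $\lambda_j^*$, so $\lambda_i=\rho\,\lambda_{i'}$ for a constant $\rho>0$. By (3), row $d+i$ of $\mathbf L$ is then $\rho^{\,r}$ times row $d+i'$, which is impossible because $\mathbf L$ is invertible.

Thus each column of $\mathbf Q$ has at most one nonzero entry. Being invertible, $\mathbf Q$ is a permutation and scaling matrix, and hence so is $\mathbf P=\mathbf Q^{-\mathrm T}$. ∎

## Appendix B: Proof of Corollary 3.4

*Proof.* We begin with an observation.

> (∗) If two variance profiles are proportional and one is non-constant, then they are equal, and so are their sequences of causal indicators.

Indeed, both profiles are then non-constant, so $\sigma_s\ne1$ and each takes exactly the values $1$ and $\sigma_s^2$. Their maxima agree, so their ratio is $1$. Since $\sigma_s\neq1$, a profile determines its indicators.

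Now let $P_{ij}\ne0$. As $\mathbf P$ is a permutation and scaling matrix, $Q_{ij}=1/P_{ij}$, and (4) becomes $\lambda_i=P_{ij}^2\lambda_j^*$. The model supplying $\mathbf L$ has no constant profile, since such a profile would give a zero row of $\mathbf L$. By (∗), $P_{ij}^2=1$ and $c_{t,i}=c_{t,j}^*$ for all $t$.

For the last claim, equate the means in (2) at $y=1$ and multiply by $\mathbf A^{-1}$. ∎

## Appendix C: Proof of Corollary 3.5

*Proof.* Appendix A uses $\mathbf L$ only to exclude $\lambda_i=\rho\lambda_{i'}$ with $i\ne i'$, so it proves sufficiency.

For necessity, let $\lambda_i$ and $\lambda_j$ be proportional, with $i\ne j$. We first arrange that $c_{t,i}=c_{t,j}$ for all $t$, without changing the likelihood. In doing so we replace $\mathbf A$ by $\mathbf A\mathbf D$ for an invertible diagonal matrix $\mathbf D$.

If the two profiles are non-constant, this already holds by (∗), and we take $\mathbf D=\mathbf I$. Otherwise, for each $m\in\{i,j\}$, let $v_m$ be the constant value of $\lambda_m$ and set $\kappa_m=\sigma_s/\sqrt{v_m}$. Divide column $m$ of $\mathbf A$ by $\kappa_m$, and make the replacement

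$$(c_{t,m},\ \gamma_{t,m})\ \longmapsto\ \big(0,\ \kappa_m\gamma_{t,m}(1-c_{t,m})\big).$$

The replacement multiplies the mean and the standard deviation of $z_m$ by $\kappa_m$, and the division of the column cancels this. So (2) is unchanged, and now $c_{t,i}=c_{t,j}=0$ for all $t$.

With the parameters so arranged, let $\mathbf R$ be the rotation by $\pi/4$ in the $(i,j)$ coordinate plane. It commutes with every $\operatorname{diag}(\mathbf c_t)$, and therefore with every $\boldsymbol\Lambda_t$. Consequently, the parameters

$$\mathbf A'=\mathbf A\mathbf D\mathbf R,\qquad \mathbf c_t'=\mathbf c_t,\qquad \boldsymbol\gamma_t'=\mathbf R^{\mathrm T}\boldsymbol\gamma_t$$

give the same means and covariances in (2). However, $(\mathbf A')^{-1}\mathbf A=\mathbf R^{\mathrm T}\mathbf D^{-1}$ has two nonzero entries in column $i$, so it is not a permutation and scaling matrix. ∎
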